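# Deflation of all zero and infinite eigenvalues of matrix polynomials with weighted column-wise backward errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper describes a method for removing all zero and infinite eigenvalues from a square matrix polynomial of any degree. Drmač and Šain Glibić proved column-wise backward error bounds for the first two steps of such a reduction in the quadratic case. The bounds proved here cover all steps and both eigenvalues. The method is given positive upper bounds, called weights, for the column norms of the coefficients. Barring overflow and underflow, it returns Jordan structures and a reduced pencil that are exact for one nearby polynomial, or it stops at a nearby singular polynomial.

If the weights satisfy an ordering condition, the error in each column, relative to its weight, is at most the norm of the discarded singular values plus the roundoff times a polynomial in the dimension. The condition always holds for pencils, and in higher degree it can be met by enlarging the weights. For other weights the rounding term carries an explicit factor, which must be well below the inverse square root of the roundoff. If the scaled coefficients of $\lambda^2M+\lambda C+K$ are not close to sharing a null vector, the errors in $M$ and $K$ are small relative to their own columns. The same then holds for $C$ when the damping is uniformly heavy.

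## 1 Introduction

We consider the eigenvalue problem for
$$P(\lambda)=\sum_{i=0}^d\lambda^iA_i,\qquad A_i\in\mathbb C^{n\times n},\quad d\ge1,$$
and in particular for $Q(\lambda)=\lambda^2M+\lambda C+K$. The Jordan structure of $P$ at infinity is, by definition, that of $\mu^dP(1/\mu)$ at zero. Rounding errors can turn a Jordan block at infinity into a group of plausible finite eigenvalues. It is therefore useful to remove the infinite and zero eigenvalues before a linearization is passed to the QZ algorithm. This requires rank decisions, which should be justified by perturbations that respect the scales of the data.

The `quadeig` algorithm [9] removes the eigenvalues revealed by the ranks of $M$ and $K$. Drmač and Šain Glibić [3] continue the reduction with Van Dooren's staircase algorithm [14], and analyse its first two steps. Let $m_j,c_j,k_j$ be the norms of the $j$th columns of $M,C,K$, and let $u$ be the unit roundoff. Apart from truncation errors and dimension factors, the proof of [3, Theorem 5.1] gives
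$$\|\delta M(:,j)\|_2\lesssim u\,m_j,\qquad \|\delta C(:,j)\|_2,\ \|\delta K(:,j)\|_2\lesssim u\max(c_j,k_j).\tag{1.1}$$
The analysis of the quartic problem in [4] also covers two steps. After these, a transformation from the right mixes the columns, and the argument does not continue.

For arbitrarily many steps there are the norm-wise results of Van Dooren and Dewilde [15] and of Dopico, Lawrence, Pérez and Van Dooren [2]. They bound the perturbation of $(A_0\ \cdots\ A_d)$ relative to the norm of this whole array. Scaling the columns and the variable beforehand gives
$$\|\delta A_i(:,j)\|_2\lesssim u\,\omega^{-i}\max_{b}\omega^b\|A_b(:,j)\|_2\tag{1.2}$$
for any one $\omega>0$.

Separate norm-wise bounds for the coefficients have been studied by Zeng and Su [16] and, for any degree, by Pérez [12]. Their perturbations depend on the eigenpair, so they do not certify a Jordan structure. The analysis of tropically scaled companion pencils by Tisseur and Van Barel [13] assumes a grading of the backward error of QZ.

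**Example 1.1.** Let $M=\operatorname{diag}(1,\epsilon)$ and $C=K=I$, with $0<\epsilon<u^2$. For every $\omega$, the bound (1.2) allows the second column of $K$ or of $M$ to be annihilated. It thus cannot exclude a spurious zero or infinite eigenvalue. The results below apply to this example with its actual column norms, and with constants independent of $\epsilon$. ⋄

Our main result is Theorem 4.1. Given weights $w_{ij}\ge\|A_i(:,j)\|_2$, it shows that an entire reduction, carried out in working precision, is exact for one perturbation with
$$\|\delta A_i(:,j)\|_2\le\eta\,w_{ij}.$$
If the ratios $w_{ij}/w_{i+1,j}$ are ordered in the sense of §3.2, the bound $\eta$ involves only the dimensions, the roundoff and the discarded singular values. The bound (1.2) is the special case in which all these ratios are equal. For other weights there is an explicit amplification factor.

For quadratic problems this has three consequences.

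* The bounds (1.1) for $M$ and $K$ hold for Jordan chains of any length, at zero and at infinity together. The bound for $C$ holds with $\max(m_j,c_j,k_j)$ in place of $\max(c_j,k_j)$.
* If the scaled coefficients are not close to having a common null vector, the error in $K$ is also relative to $k_j$ alone. If in addition $\max_jk_j/c_j\le\min_jc_j/m_j$, all three errors are relative to the columns themselves.
* The two rank decisions treated in [3] can be made, for every quadratic problem, with $\delta M=0$ and with no mixing of $C$ and $K$.

We do not obtain an unconditional bound relative to $c_j$ alone for the entire reduction. Example 3.1 shows where our argument loses it.

### 1.1 Outline of the paper

All the grading is kept in one diagonal matrix, as in the rank revealing decompositions of [1]. In §2 we show how to make this matrix diagonal again after an eigenvalue has been removed. In §3 we introduce the linearization and map its perturbations back to the coefficients. The algorithm and its backward error analysis are in §4. The quadratic case is worked out in §5, and §6 contains concluding remarks.

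We use the standard model of binary floating point arithmetic, without overflow or underflow. The symbol $O(\cdot)$ hides absolute constants only. For matrices it refers to the Frobenius norm.

## 2 Compression of a diagonal matrix

Let $\Gamma$ be a positive diagonal $p\times p$ matrix, and let $y\ne0$. We need an SVD of $Y^*\Gamma$, where the columns of $Y$ form an orthonormal basis of $y^\perp$. The errors must not depend on the condition number of $\Gamma$. We use the secular equation of Golub [5], and the idea of Gu and Eisenstat [7] of reconstructing the vector from the computed roots by Löwner's formula.

**Proposition 2.1.** Let $p^2u$ be sufficiently small. In $O(p^2\log(1/u))$ operations one can compute $X,Y\in\mathbb C^{p\times(p-1)}$ and a positive diagonal $\Gamma'$ with the following property. There are unitary matrices $(\hat x,\hat X)$, $(\hat y,\hat Y)$ and positive diagonal matrices $\Delta_1,\Delta_2$ such that
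$$\hat Y^*\Gamma\Delta_1=\Gamma'\Delta_2^{-1}\hat X^*,\tag{2.1}$$
and each of $X-\hat X$, $Y-\hat Y$, $\hat y-y/\|y\|_2$, $\Delta_1-I$, $\Delta_2-I$ is $O(p^{3/2}u)$.

*Proof.* The case $p=1$ is trivial. A permutation and a diagonal unitary matrix, applied to both $X$ and $Y$, reduce the problem to $y\ge0$ and increasing diagonal entries $\gamma_i$.

Compute $a_i=\mathrm{fl}(\gamma_i^2)$, and replace $a_i$ successively by $\max(a_i,\mathrm{fl}((1+4u)a_{i-1}))$. Then $a_1<\dots<a_p$ and $\operatorname{diag}(\sqrt{a_i})=\Gamma\Delta_1$, with $\Delta_1$ as required. Normalize $y$ and raise its entries below $u$ to $u$. The result $v$ is within $O(pu)$ of $y/\|y\|_2$. Put
$$f(\xi)=\sum_i\frac{v_i^2}{a_i-\xi},\qquad h(\xi)=\sum_i\frac{v_i^2}{|a_i-\xi|}.$$

*The roots.* We first find $\xi_l\in(a_l,a_{l+1})$ with
$$|f(\xi_l)|\le O(pu)\,h(\xi_l),\qquad l=1,\dots,p-1.\tag{2.2}$$
Let $\zeta=a_{l+1}-a_l$. On this interval $f$ increases from $-\infty$ to $\infty$. Its computed sign at the midpoint selects one half, adjacent to a pole $a_o$. Store points of this half as unevaluated sums $\xi=a_o+\mu$. Since $|a_i-a_o|\le3|a_i-\xi|$, the expression $(a_i-a_o)-\mu$ gives $a_i-\xi$ with relative error $O(u)$. Thus $f$ is evaluated with error $O(pu)h$.

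Bisection on $\mu$ maintains a bracket with $f\le O(pu)h$ at its left end and $f\ge-O(pu)h$ at its right end. The pole is allowed as an end. Stop when the width is at most $8u$ times the smaller value of $|\mu|$. Each term of $f$ then varies by a relative $O(u)$ over the bracket, so either end satisfies (2.2).

If $|\mu|\le u^2\zeta/16$, the term with pole $a_o$ has modulus at least $16/\zeta$, while the terms of opposite sign total at most $4/\zeta$. The computed sign is then correct. Hence the outer end of the bracket stays at distance at least $u^2\zeta/16$ from $a_o$, and $O(\log(1/u))$ steps suffice.

*The exact factorization.* By interlacing, we can define $\hat y_i>0$ by
$$\hat y_i^2=\prod_{l=1}^{p-1}(\xi_l-a_i)\Big/\prod_{l\ne i}(a_l-a_i).$$
Partial fractions give
$$\sum_i\frac{\hat y_i^2}{a_i-\xi}=\frac{\prod_l(\xi_l-\xi)}{\prod_i(a_i-\xi)}.$$
It follows that $\|\hat y\|_2=1$, and that the vectors $z_l=(\hat y_i/(a_i-\xi_l))_i$ are orthogonal to $\hat y$.

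With $A=\operatorname{diag}(a_i)$ we have $Az_l=\xi_lz_l+\hat y$. So the $z_l$ are eigenvectors, for distinct eigenvalues, of the compression of $A$ to $\hat y^\perp$. The matrix $\hat Y$ with columns $z_l/\|z_l\|_2$ therefore satisfies $\hat Y^*\hat Y=I$ and $\hat Y^*A\hat Y=\Xi:=\operatorname{diag}(\xi_l)$. Then $\hat X=A^{1/2}\hat Y\Xi^{-1/2}$ has orthonormal columns, and $\hat Y^*A^{1/2}=\Xi^{1/2}\hat X^*$. Choose $\hat x$ to complete $\hat X$ to a unitary matrix.

All differences in these formulas are available with relative error $O(u)$. The other operations are products, quotients, square roots and sums of positive numbers. Their evaluation gives $X$, $Y$ and $\Gamma'=\Xi^{1/2}\Delta_2$ with entry-wise relative errors $O(pu)$.

*The error in $\hat y$.* Since (2.2) is homogeneous in $v$, we may take $\|v\|_2=1$. Put $q_i=v_i^2/\hat y_i$. Then $\hat y^Tq=1$, $z_l^Tq=f(\xi_l)$ and $|z_l|^Tq=h(\xi_l)$. By (2.2), each entry of $\hat Y^Tq$ is $O(pu)\|q\|_2$. So $r=q-\hat y=\hat Y\hat Y^Tq$ satisfies $\|r\|_2\le O(p^{3/2}u)(1+\|r\|_2)$. Finally,
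$$|v_i-\hat y_i|\le|v_i^2-\hat y_i^2|/\hat y_i=|r_i|.\qquad\square$$

## 3 Weights and linearization

### 3.1 A weighted linearization

Put $N=(d+1)n$. Index the columns of $(A_0\ \cdots\ A_d)$ by pairs $(i,j)$, $0\le i\le d$, $1\le j\le n$, in lexicographic order. Fix positive weights $w_{ij}\ge\|A_i(:,j)\|_2$, and set
$$D=\operatorname{diag}(w_{ij}),\qquad W_0=(A_0\ \cdots\ A_d)D^{-1},\qquad E_0=(I_{dn}\ \ 0),\qquad F_0=(0\ \ I_{dn}),$$
$$\Gamma_0=\operatorname{diag}(\gamma_{ij}),\qquad\gamma_{ij}=w_{ij}/w_{i+1,j}\quad(i<d).$$
Note that $\|W_0\|_F\le\sqrt N$.

A *state* is a quadruple $(W,E,F,\Gamma)$ in which $W$ is $n\times(n+p)$, $E$ and $F$ are $p\times(n+p)$, and $\Gamma$ is positive diagonal. Its *pencil* is the restriction of $\Gamma F-\lambda E$ to $\ker W$. The next lemma is a weighted form of standard constructions; compare [2, 11].

**Lemma 3.1.** Let $W$ be $n\times N$, and let $P_W$ be the polynomial with coefficient array $WD$. If $\operatorname{rank}W<n$, then $P_W$ is singular. Otherwise, the pencil of $(W,E_0,F_0,\Gamma_0)$ is regular exactly when $P_W$ is, and the two have the same finite and infinite elementary divisors.

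*Proof.* Put $\Lambda(\lambda)=D(I\ \ \lambda I\ \cdots\ \lambda^dI)^T$. Then $P_W=W\Lambda$, which gives the first claim. Moreover,
$$\begin{pmatrix}W\\ \Gamma_0F_0-\lambda E_0\end{pmatrix}\begin{pmatrix}\Lambda&F_0^T\end{pmatrix}=\begin{pmatrix}P_W&*\\0&\Gamma_0-\lambda E_0F_0^T\end{pmatrix}.$$
Both $(\Lambda\ \ F_0^T)$ and the last diagonal block are triangular with constant nonzero diagonal. So the first factor is unimodularly equivalent to $P_W\oplus I$. If $W$ has rank $n$, a basis adapted to $\ker W$ shows that this factor is also equivalent to the direct sum of $I_n$ and the pencil. For infinity, repeat the argument with $\mu\Gamma_0F_0-E_0$, $\mu^d\Lambda(1/\mu)$ and $E_0^T$. □

### 3.2 Ordered weights

We call the weights *ordered* if, after one renumbering of the index $j$,
$$\gamma_{01}\le\dots\le\gamma_{0n}\le\gamma_{11}\le\dots\le\gamma_{1n}\le\dots\le\gamma_{d-1,n}.\tag{3.1}$$
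For $d=1$ all weights are ordered. For any $d$, the weights $w_{ij}=a_ig_j$ are ordered if $a_i^2\ge a_{i-1}a_{i+1}$. This includes the Newton polygon of the coefficient norms when $A_0,A_d\ne0$. Such weights remain ordered if the $w_{dj}$ are lowered to arbitrary positive values.

The following quantities measure the failure of (3.1). Call $t=(i,j)$ *interior* if $1\le i\le d-1$. For an interior $t$ and any $t'=(b,l)$, put
$$\pi_s=\frac{w_{i+s,j}\,w_{bl}}{w_{ij}\,w_{b+s,l}},\qquad\text{so that}\qquad\pi_0=1,\quad\frac{\pi_s}{\pi_{s+1}}=\frac{\gamma_{i+s,j}}{\gamma_{b+s,l}}.\tag{3.2}$$
Define
$$\theta^+=\min_{0\le s\le d-i}\pi_s^{-1}\ \text{ if }b\le i,\qquad\theta^-=\min_{-i\le s\le0}\pi_s^{-1}\ \text{ if }b\ge i,$$
and let each be zero in the remaining case. Set $\theta_{tt'}=\max(\theta^+,\theta^-)\in(0,1]$, and
$$\Theta_t=\operatorname{diag}(\theta_{tt'})_{t'},\qquad\theta=\min_{t,t'}\theta_{tt'},\qquad\nu_0=\min\left\{1,\ \min_t\sigma_{\min}\begin{pmatrix}W_0\\ \Theta_t\end{pmatrix}\right\}.\tag{3.3}$$
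For $d=1$ put $\theta=\nu_0=1$.

Ordered weights have $\theta=1$. Indeed, assume (3.1). If $t\ge t'$, then (3.2) shows that $\pi_s$ is nonincreasing in $s$, so $\theta^+=1$. If $t<t'$, then $\pi_s$ is nondecreasing, so $\theta^-=1$.

### 3.3 Restoring the structure

Restoring a perturbed linearization by an equivalence close to the identity goes back to [15]; see also [2]. Here the equivalence must remain close to the identity on both sides of $\Gamma_0$.

**Proposition 3.2.** Let $\|\tilde W\|_2\le2\sqrt N$ and $0<\nu\le1$. Suppose that $\sigma_{\min}\binom{\tilde W}{\Theta_t}\ge\nu$ for every interior $t$, and put $\kappa=8N/\nu$. Let $\|\delta E\|_F,\|\delta F\|_F\le\delta$, where $16\sqrt N\kappa^2\delta\le1$. Then there is a $G$ with $\|G\|_F\le4\kappa\delta<1$ such that the pencils of
$$(\tilde W,\ E_0+\delta E,\ F_0+\delta F,\ \Gamma_0)\qquad\text{and}\qquad(\tilde W(I+G),\ E_0,\ F_0,\ \Gamma_0)$$
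are strictly equivalent.

*Proof.* For a $dn\times dn$ matrix $H$ write $H'=\Gamma_0H\Gamma_0^{-1}$. Consider the linear system
$$E_0G-H'E_0-R\tilde W=B_E,\qquad F_0G-HF_0=B_F,\tag{3.4}$$
with $\|B_E\|_F,\|B_F\|_F\le\beta$. We construct a solution, linear in $(B_E,B_F)$, for which $G,H,H',R$ have Frobenius norms at most $\kappa\beta$.

The first equation prescribes row $(i,j)$ of $G$ for $i<d$, and the second prescribes it for $i>0$. The two prescriptions agree if, for each interior $t=(i,j)$,
$$\mathcal M(H)_t+R_t\tilde W=(B_F)_{(i-1,j)}-(B_E)_t,\qquad\mathcal M(H)_t:=(H'E_0)_t-(HF_0)_{(i-1,j)}.$$
Here a single index denotes a row. Write the right side of the first equation as $R_t\tilde W+Z_t\Theta_t$, taking the solution $(R_t,Z_t)$ of least norm. Set the other rows of $R$ to zero. Then $\|R\|_F,\|Z\|_F\le2\beta/\nu$.

It remains to solve $\mathcal M(H)_t=Z_t\Theta_t$. The entries of $\mathcal M(H)$ are
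$$\mathcal M(H)_{(i,j),(b,l)}=H'_{(i,j),(b,l)}-H_{(i-1,j),(b-1,l)},$$
where the first term is absent for $b=d$ and the second for $b=0$. Fix $t=(i,j)$ and $t'=(b,l)$. Define a matrix $H^{tt'}$ by placing, at the positions $((i+s,j),(b+s,l))$, the entries
$$\pi_{s+1}\quad(0\le s<d-i)\quad\text{if }\theta_{tt'}=\theta^+,\qquad\qquad-\pi_{s+1}\quad(-i\le s<0)\quad\text{otherwise},$$
and zeros elsewhere. By (3.2), the corresponding entries of $(H^{tt'})'$ are $\pi_s$ and $-\pi_s$, respectively. The contributions to interior rows cancel in pairs, except at $s=0$. Hence $\mathcal M(H^{tt'})$ has a single nonzero entry, equal to $1$, at $(t,t')$.

We can therefore take $H=\sum Z_{tt'}\theta_{tt'}H^{tt'}$. The entries of $\theta_{tt'}H^{tt'}$ and $\theta_{tt'}(H^{tt'})'$ have modulus at most $1$. Each diagonal $\{((i+s,j),(b+s,l))\}_s$ has at most $d$ positions and receives at most $d-1$ terms. Thus $\|H\|_F,\|H'\|_F\le d\|Z\|_F$, and (3.4) gives
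$$\|G\|_F\le\|E_0G\|_F+\|F_0G\|_F\le(2+4d+4\sqrt N)\beta/\nu\le\kappa\beta.$$

Now put $r=4\kappa\delta<1/2$. For $\|G\|_F,\|R\|_F\le r$, the right sides
$$B_E=R\tilde WG-\delta E(I+G),\qquad B_F=-\delta F(I+G)$$
have norms at most $2\sqrt Nr^2+2\delta\le4\delta$. Solving (3.4) thus maps this set of pairs $(G,R)$ continuously into itself. Brouwer's theorem provides a fixed point. At it, $I+G$ and $I+H'$ are invertible, and
$$\big(\Gamma_0(F_0+\delta F)-\lambda(E_0+\delta E)\big)(I+G)=(I+H')(\Gamma_0F_0-\lambda E_0)-\lambda R\tilde W(I+G).$$
The last term vanishes on $\ker\tilde W(I+G)$, which $I+G$ maps onto $\ker\tilde W$. □

**Example 3.1.** Some dependence on the weights is necessary in Proposition 3.2. Take $P=\lambda^2+c\lambda+1$, with $0<c<1$ and weights $(1,c,1)$. Then $\theta=c^2$. Adding $\delta$ to the first entry of $F_0$ changes the characteristic polynomial to $\lambda^2+(c-\delta/c)\lambda+1-\delta$. The relative change in the damping is $\delta/\theta$. ⋄

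## 4 Complete deflation process

### 4.1 The reduction scheme

The eigenspace of the pencil at zero is $\ker W\cap\ker F$. It does not involve $\Gamma$, so the grading never enters a rank decision. We remove this eigenspace repeatedly, as in [14], and update $\Gamma$ by Proposition 2.1.

**Procedure Sweep$(\tau_*)$.** For stages $i=1,2,\dots$:

1. *Rank decision.* Use Householder reflectors to find a unitary $U_1$ with $FU_1=(0_{p\times n}\ \ *)$. Compute the singular values $\sigma_1\le\dots\le\sigma_n$ and the right singular vectors $V$ of the first $n$ columns of $WU_1$. Let $s_i$ be the number of singular values not exceeding $\tau_i=(1-i/(2N))\tau_*$. These values are said to be *discarded*.
2. *Rotation.* Multiply $W,E,F$ from the right by $U_1\operatorname{diag}(V,I)$. Overwrite the first $n$ columns of $F$ and the first $s_i$ columns of $W$ by zeros. If $s_i=0$, return.
3. *Elimination.* Do the following $s_i$ times. Put $y=E(:,1)$. If $y$ is zero or empty, stop and report singularity. Otherwise compute $X,Y,\Gamma'$ by Proposition 2.1, delete the first columns of $W,E,F$, and replace $E,F,\Gamma$ by $Y^*E,\ X^*F,\ \Gamma'$.

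An *exchange* replaces $(W,E,F,\Gamma)$ by $(W,F,E,\Gamma^{-1})$.

**Algorithm 4.1.** The input is $P$, the weights and a tolerance $\tau$.

1. Form $(W_0,E_0,F_0,\Gamma_0)$.
2. Run Sweep$(\tau)$, and call its counts $s_i^0$. Exchange.
3. Run Sweep$(\tau')$ with $\tau'=\tau/(8\sqrt N)$, and call its counts $s_i^\infty$. Exchange.
4. Multiply $W,E,F$ from the right by Householder reflectors that bring $W$ to the form $(*\ \ 0_{n\times p})$. Return $\Gamma F_r-\lambda E_r$, where $E_r,F_r$ are the last $p$ columns of $E,F$.

Counts after the last stage are zero. There are at most $dn$ eliminations. So a sweep has at most $N$ stages, $\tau_i\ge\tau_*/2$, and at most $N$ singular values are discarded altogether. Let $\rho$ be the Euclidean norm of the vector of all discarded values. Then $\rho\le\sqrt N\tau$.

### 4.2 Backward error

With $\theta$ and $\nu_0$ from (3.3), put
$$\chi=1/\max(\theta,\ \nu_0-\rho).$$
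Thus $1\le\chi\le1/\theta$, and $\chi=1$ for ordered weights.

**Theorem 4.1.** There is a polynomial $\varphi$, depending only on the routines used for matrix products, Householder factorization and the SVD, with the following property. Run Algorithm 4.1 in floating point arithmetic without overflow or underflow, and suppose that
$$\varphi(N)u\le\tau\le1,\qquad\varphi(N)\chi^2u\le1.$$
Then there is a polynomial $\hat P(\lambda)=\sum_i\lambda^i(A_i+\delta A_i)$ with
$$\Bigg(\sum_{i,j}\frac{\|\delta A_i(:,j)\|_2^2}{w_{ij}^2}\Bigg)^{1/2}\le\rho+\varphi(N)\chi u\tag{4.1}$$
for which the following holds. If the algorithm reports singularity, then $\hat P$ is singular. Otherwise $\hat P$ is regular, and:

1. $\hat P$ has exactly $s_i^0$ Jordan blocks of order at least $i$ at zero, and exactly $s_i^\infty$ such blocks at infinity.
2. The elementary divisors of the computed pencil $\Gamma F_r-\lambda E_r$ are exactly those of $\hat P$ at its finite nonzero eigenvalues.
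3. All singular values of $E_r$ and $F_r$ are at least $\tau/(100N)$.

In particular, ordered weights and $\tau=\varphi(N)u$ give a backward error of at most $(1+\sqrt N)\varphi(N)u$, however widely the weights vary.

The proof occupies the next five subsections. We construct an exact reduction next to the computed one, verify its ranks, and then apply Proposition 3.2.

#### 4.2.1 The errors of one operation

We use the standard backward stability of matrix products, Householder factorization and the SVD [6, 10] in the following form. There is an $\varepsilon=\psi(N)u$, with $\psi(N)\ge N^2$ a polynomial, such that every rotation of matrices with spectral norms at most $2\sqrt N$ has these properties.

* For an exactly unitary $\hat U$, the computed products are within $\varepsilon$ of $W\hat U$, $E\hat U$, $F\hat U$ in the Frobenius norm.
* The overwritten columns of $F$ have Frobenius norm at most $\varepsilon$.
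* Before overwriting, the first $n$ columns of the new $W$ are within $\varepsilon$ of a unitary matrix times $\operatorname{diag}(\sigma_1,\dots,\sigma_n)$.

Line 4 of the algorithm counts as a rotation for which only the first property is used and nothing is discarded. In line 1 we need only that the entries of $W_0$ and $\Gamma_0$ are computed with relative errors $O(Nu)$.

We choose $\varphi$ so that $\varphi(N)u\ge cN^{7/2}\varepsilon$, with $c$ a sufficiently large absolute constant.

Denote the state after an elimination by primes. Before it, $We_1=0$ and $Fe_1=0$. Also $\hat Y^*y=O(\varepsilon)$ by Proposition 2.1. Hence
$$(0\ \ W')=W,\qquad(0\ \ E')=\hat Y^*E+O(\varepsilon),\qquad(0\ \ F')=\hat X^*F+O(\varepsilon).\tag{4.2}$$
There are $O(N)$ rotations, eliminations and exchanges. By induction, every computed state satisfies
$$\|W\|_F\le\sqrt N+O(N\varepsilon),\qquad EE^*=I+O(N\varepsilon),\qquad FF^*=I+O(N\varepsilon).\tag{4.3}$$

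#### 4.2.2 An exact reduction

To each computed state we attach an *exact state* $(\tilde W,\tilde E,\tilde F,\Gamma)$ with the same $\Gamma$. At termination the two coincide. The earlier exact states are defined backwards, with primes referring to the following state.

*Rotation.* Multiply $\tilde W',\tilde E',\tilde F'$ from the right by $\hat U^*$.

*Exchange.* The computed inverse is $\Gamma'=\Gamma^{-1}\Delta$ with $\Delta=I+O(\varepsilon)$ diagonal. Put $\tilde W=\tilde W'$, $\tilde F=\tilde E'$ and $\tilde E=\Delta\tilde F'$. Then
$$\Gamma'\tilde F'-\mu\tilde E'=-\Gamma^{-1}(\mu\Gamma\tilde F-\tilde E),$$
so the new pencil is strictly equivalent to the reversal of the old one.

*Elimination.* Put
$$\tilde W=(0\ \ \tilde W'),\qquad\tilde E=\hat y\hat y^*E+\hat Y(0\ \ \tilde E'),\qquad\tilde F=\Delta_1\big(\hat x\hat x^*F+\hat X\Delta_2(0\ \ \tilde F')\big).$$
By (2.1),
$$\begin{pmatrix}\hat y^*\\ \hat Y^*\end{pmatrix}(\Gamma\tilde F-\lambda\tilde E)=\begin{pmatrix}-\lambda\,\hat y^*y&*\\0&\Gamma'\tilde F'-\lambda\tilde E'\end{pmatrix},\qquad\hat y^*y\ne0.\tag{4.4}$$
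Since $\ker\tilde W=\operatorname{span}(e_1)\oplus\ker\tilde W'$, the pencils of the two exact states are related in the same way.

If $r$ eliminations remain in a stage, the first $r$ columns of $W$ and $F$ are zero. By the formulas above, so are those of $\tilde W$ and $\tilde F$. Note also that $\operatorname{rank}\tilde W$ and $\|\tilde W\|_2$ are the same for all exact states. In particular, $\|\tilde W\|_2\le2\sqrt N$.

By (4.2), each backward step multiplies $\max(\|\tilde E-E\|_F,\|\tilde F-F\|_F)$ by at most $1+O(\varepsilon)$ and adds $O(\varepsilon)$. The error in $W$ changes only at rotations. There the overwritten columns are disjoint from the nonzero columns of $\tilde W'-W'$, so
$$\|\tilde W-W\|_F\le\big(\sigma_1^2+\dots+\sigma_{s_i}^2+\|\tilde W'-W'\|_F^2\big)^{1/2}+O(\varepsilon).$$
Let $\rho_+$ be the norm of the values discarded after a given state. We obtain
$$\tilde E-E=O(N\varepsilon),\qquad\tilde F-F=O(N\varepsilon),\qquad\|\tilde W-W\|_F\le\rho_++O(N\varepsilon).\tag{4.5}$$

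If singularity is reported, the final $W,E,F$ have a common zero column. Then either $\operatorname{rank}\tilde W<n$, or the final pencil is square and singular. In the latter case all the exact pencils are singular, by (4.4). In the next two subsections we assume that singularity is not reported.

#### 4.2.3 The end of a sweep

Consider the last state of Sweep$(\tau_*)$. Here $F=(0\ \ F_2)$, and all singular values in the last decision exceed $\tau_*/2$. Also $\rho_+\le\tau_*/8$, because $\rho_+\le\sqrt N\tau'$ after the first sweep and $\rho_+=0$ after the second.

Let $v=\binom{v_1}{v_2}$, with $v_1\in\mathbb C^n$, be a unit vector in $\ker\tilde W$. Then
$$(\tau_*/2-\varepsilon)(1-\|v_2\|_2)-2\sqrt N\|v_2\|_2\le\|Wv\|_2\le\tau_*/8+O(N\varepsilon).$$
This gives $\|v_2\|_2\ge\tau_*/(9\sqrt N)$. By (4.3) and (4.5),
$$\|\tilde Fv\|_2\ge\frac{\tau_*}{10\sqrt N}\ge\frac{\tau}{80N}.\tag{4.6}$$

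Thus $\tilde W$ is injective on $\ker\tilde F$, whose dimension is at least $n$. So $\operatorname{rank}\tilde W=n$, and the pencil is square with a nonsingular constant term. Applied to the second sweep, this and (4.4) show that all the exact pencils are regular. It also shows that the pencil of the final state is precisely $\Gamma F_r-\lambda E_r$.

For the second sweep, (4.6) is the bound for $E_r$ in assertion 3. For the first sweep, the exchange turns it into a lower bound for $\|\tilde Ev\|_2/\|v\|_2$ on $\ker\tilde W$. Rotations preserve such a bound, and so do eliminations. Indeed, by (4.4), any $v'\in\ker\tilde W'$ can be extended to $v=\binom{a}{v'}\in\ker\tilde W$ with $\hat y^*\tilde Ev=0$. Then $\|\tilde E'v'\|_2=\|\tilde Ev\|_2$ and $\|v\|_2\ge\|v'\|_2$. The last exchange costs a factor $1+O(\varepsilon)$. This proves assertion 3.

#### 4.2.4 The rank decisions

We claim that, immediately after the rotation in stage $i$ of either sweep,
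$$\ker\tilde W\cap\ker\tilde F=\operatorname{span}(e_1,\dots,e_{s_i}).\tag{4.7}$$
The inclusion $\supseteq$ was shown in §4.2.2. For the last stage, equality follows from (4.6).

Assume (4.7) for stage $i+1$, and suppose that it fails for stage $i$. Then the left side contains a unit vector $v=\binom{0}{v'}$ whose first $s_i$ entries vanish. Since $\tilde Fv=0$ and $F=(0\ \ F_2)$, the last $p$ entries of $v$ have norm $O(N\varepsilon)$. The singular values that were kept exceed $\tau_i$, so
$$\|Wv\|_2\ge\tau_i-O(N^{3/2}\varepsilon).$$

On the other hand, (4.4) shows that $v'$ lies in both exact kernels after the $s_i$ eliminations. If $\hat U$ is the next rotation, then $\hat U^*v'\in\operatorname{span}(e_1,\dots,e_{s_{i+1}})$. Eliminations only delete zero columns of $W$, so
$$\|Wv\|_2\le\tau_{i+1}+O(\varepsilon).$$
These two estimates contradict $\tau_i-\tau_{i+1}\ge\tau/(16N^{3/2})\ge cN^2\varepsilon/16$. This proves (4.7).

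Write the exact pencil at this point as $A-\lambda B$, and put $S=\ker A$. By (4.7), $\dim S=s_i$. By (4.4), the stage replaces the pencil by the one it induces from the quotient by $S$ to the quotient by $BS$. In the Weierstrass form, this operation shortens each Jordan block at zero by one and leaves the other blocks unchanged. Hence $s_i$ counts the blocks of order at least $i$ at the start of the sweep.

Assertions 1 and 2 therefore hold with the initial exact pencil in place of $\hat P$.

#### 4.2.5 Return to the coefficients

The initial computed diagonal matrix is $\Gamma_0\Delta$ with $\Delta=I+O(\varepsilon)$. Absorb $\Delta$ into $\tilde F$. By (4.5), the initial exact pencil is then that of $(\tilde W,E_0+\delta E,F_0+\delta F,\Gamma_0)$, where
$$\delta E,\ \delta F=O(N\varepsilon),\qquad\|\tilde W-W_0\|_F\le\rho+O(N\varepsilon).$$
For every interior $t$,
$$\sigma_{\min}\begin{pmatrix}\tilde W\\ \Theta_t\end{pmatrix}\ge\max\big(\theta,\ \nu_0-\rho-O(N\varepsilon)\big)\ge\frac1{2\chi}.$$
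Apply Proposition 3.2 with $\kappa=16N\chi$. Its smallness condition follows from $cN^{7/2}\chi^2\varepsilon\le1$. The matrix $\hat W=\tilde W(I+G)$ has the same rank as $\tilde W$, and
$$\|\hat W-W_0\|_F\le\rho+O(N^{5/2}\chi\varepsilon).$$
Let $\hat P$ have the coefficient array $\hat WD$. The last inequality gives (4.1). Lemma 3.1 transfers singularity, regularity and the elementary divisors from the initial exact state to $\hat P$. This completes the proof of Theorem 4.1. □

### 4.3 Comments on the cost

Count an SVD as $O(N^3)$ operations. With ordinary matrix products, the algorithm takes $O(N^4+N^3\log(1/u))$ operations. The dominant cost is the pair of products $Y^*E$ and $X^*F$ in each elimination.

Both $X$ and $Y$ are diagonal scalings of a Cauchy matrix, up to a permutation. These products are therefore candidates for the fast multipole acceleration used in [8]. Theorem 4.1 does not rely on this.

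## 5 Consequences for the quadratic problem

Let $d=2$ and $N=3n$. Let $m_j,c_j,k_j$ be the column norms of $M,C,K$, with any zero norm replaced by an arbitrarily small positive number. For $\omega>0$ put
$$g_j=\max(k_j/\omega,\ c_j,\ \omega m_j),\qquad\sigma_Q=\sigma_{\min}\left(\begin{pmatrix}K/\omega\\ C\\ \omega M\end{pmatrix}\operatorname{diag}(g_j)^{-1}\right).$$
The number $\sigma_Q$ is the distance of the scaled coefficients from a triple with a common null vector. It is positive for every regular $Q$.

### 5.1 The entire reduction

**Corollary 5.1.** Let $\varphi(N)u\le\tau\le1$. In each case below, run Algorithm 4.1 with the stated weights $(w_{0j},w_{1j},w_{2j})$. Then the conclusions of Theorem 4.1 hold with
$$\|\delta K(:,j)\|_2\le\eta w_{0j},\qquad\|\delta C(:,j)\|_2\le\eta w_{1j},\qquad\|\delta M(:,j)\|_2\le\eta w_{2j}.$$

**(a)** For every $Q$ and $\omega$, take the weights $(\max(k_j,\omega c_j),\ g_j,\ m_j)$. Then $\eta=\rho+\varphi(N)u$.

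**(b)** Let $0<\alpha\le\beta$ satisfy $c_j\le\max(k_j/\alpha,\beta m_j)$ for all $j$. Take the weights $(k_j,\ \max(k_j/\alpha,\beta m_j),\ m_j)$. Then $\eta=\rho+\varphi(N)u$.

**(c)** Suppose that $\tau\le\sigma_Q/(21n)$ and $144\,n\,\varphi(N)u\le\sigma_Q^2$. Take the weights $(k_j,g_j,m_j)$. Then $\eta=\rho+12\sqrt n\,\varphi(N)u/\sigma_Q$.

*Proof.* (a) We have $\gamma_{0j}\le\omega\le\gamma_{1j}$, with at least one equality for each $j$. List first the columns with $\gamma_{1j}=\omega$, by increasing $\gamma_{0j}$. Then list the others, by increasing $\gamma_{1j}$. This gives (3.1).

(b) Here $\gamma_{0j}=\min(\alpha,k_j/(\beta m_j))$ and $\gamma_{1j}=\max(\beta,k_j/(\alpha m_j))$. Sorting by $k_j/m_j$ gives (3.1).

(c) For $d=2$ and $t=(1,j)$, the entries of $\Theta_t$ at $(0,l)$, $(1,l)$, $(2,l)$ are the minima of $1$ with
$$\frac{\gamma_{1j}}{\gamma_{0l}},\qquad\max\Big(\frac{\gamma_{0l}}{\gamma_{0j}},\frac{\gamma_{1j}}{\gamma_{1l}}\Big),\qquad\frac{\gamma_{1l}}{\gamma_{0j}},$$
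respectively. Since $\gamma_{0j}\le\omega\le\gamma_{1j}$ for all $j$, the first and third entries equal $1$. The second is at least $\max(k_l/\omega,\omega m_l)/g_l$.

Let $z$ have blocks $z_0,z_1,z_2\in\mathbb C^n$, with $\|W_0z\|_2\le1$ and $\|\Theta_tz\|_2\le1$. Put $x=\operatorname{diag}(g_j)^{-1}z_1$. Then
$$\left\|\binom{z_0}{z_2}\right\|_2\le1,\qquad\|Cx\|_2\le1+\sqrt{2n},\qquad\left\|\binom{Kx/\omega}{\omega Mx}\right\|_2\le\sqrt{2n}.$$
Hence $\sigma_Q\|z_1\|_2\le4\sqrt n$. As $\sigma_Q\le\sqrt3$, we get $\sigma_Q\|z\|_2\le6\sqrt n$, and so $\nu_0\ge\sigma_Q/(6\sqrt n)$. Finally, $\rho\le\sqrt{3n}\,\tau\le\sigma_Q/(12\sqrt n)$. Thus $\chi\le12\sqrt n/\sigma_Q$, and Theorem 4.1 applies. □

With $\omega=1$, part (a) extends (1.1) to the entire reduction in every column with $m_j\le\max(c_j,k_j)$. In the other columns only the bound for $C$ is larger.

If $\max_jk_j/c_j\le\omega\le\min_jc_j/m_j$, then $g_j=c_j$. Part (c) then uses the actual column norms of all three coefficients.

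### 5.2 The first two rank decisions

The first two counts at zero depend only on $K$ and $C$. They can thus be obtained from the case $d=1$, in which the weights are unrestricted.

**Proposition 5.2.** Let $\varphi(2n)u\le\tau\le1$. Apply Algorithm 4.1 to $K+\lambda C$ with weights $(k_j,c_j)$, and interrupt it after the second rotation of the first sweep. If $s_1=0$, interrupt it after the first rotation and put $s_2=0$. Then there are $\hat K=K+\delta K$ and $\hat C=C+\delta C$ with
$$\|\delta K(:,j)\|_2\le\eta k_j,\qquad\|\delta C(:,j)\|_2\le\eta c_j,\qquad\eta=\rho+\varphi(2n)u,$$
such that
$$\dim\ker\hat K=s_1,\qquad\dim\ker\begin{pmatrix}\hat K&\hat C\\0&\hat K\end{pmatrix}=s_1+s_2.$$
The pencil $K+\lambda C$ need not be regular.

*Proof.* Here $E_0^*E_0+F_0^*F_0=I$. So the first $s_1$ columns of $E$ are orthonormal up to $O(\varepsilon)$ after the first rotation. Each elimination changes the Gram matrix of the remaining ones by $O(\varepsilon)$. Thus singularity is not reported in the first stage.

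Construct the exact states backwards from the interruption. In the last state (4.7) holds directly, because $F_2$ is nonsingular and the retained singular values exceed $\tau/2>\varepsilon$. The argument of §4.2.4 then gives (4.7) for the first stage.

Write the initial exact pencil as $A-\lambda B$. By (4.4) and (4.7), the spaces $S=\ker A$ and $\{z:Az\in BS\}$ have dimensions $s_1$ and $s_1+s_2$. These dimensions are preserved by the strict equivalence of §4.2.5, where now $\chi=1$. In the restored pencil write $z=D\binom{x}{x'}$. The two spaces become
$$\{x'=0,\ \hat Kx=0\}\qquad\text{and}\qquad\{\hat Kx+\hat Cx'=0,\ \hat Kx'=0\}.\qquad\square$$

The numbers $s_1$ and $s_2$ are the exact nullities $n-r_K$ and $n-r_{22}$ of [3, §5.2] for the problem $\lambda^2M+\lambda\hat C+\hat K$.

## 6 Concluding remarks

We have extended column-wise backward error analysis from the first two deflation steps to the complete removal of zero and infinite eigenvalues, in any degree. For ordered weights the bound contains no condition number. It covers the truncations, the computed Jordan structures and the computed reduced pencil.

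Several limits remain.

* For arbitrary actual column norms we prove only the bound with the factor $\chi$. We do not know whether another working precision method can avoid this factor for lightly damped problems.
* As with any staircase method, the structure found is that of a nearby polynomial and need not be that of $P$.
* A subsequent QZ iteration need not respect the grading in $\Gamma$, and its errors are not covered by Theorem 4.1.
* The results are theoretical, and no numerical experiments are reported.
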